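# The Minimax Regret and Violation of Every Causal Logistic Bandit with Counterfactual Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

In a causal logistic bandit, an action is fair if its mean reward would change little under an intervention on a protected attribute. This change is never observed. Existing guarantees assume full-rank factual coverage and are known to be tight only on specially constructed families. We characterize the minimax loss of *every* instance, for any context distribution and any compact convex parameter set, with no coverage assumption. The loss is the sum of stage-wise positive regret and violation. We define a one-round quantity, the *confusion scale* $\Gamma$, and prove that the minimax loss lies between $\Gamma(T\log T)/\log T$ and $D\,\Gamma(T/D)$, up to constants and an additive $\widetilde O(D)$. Here $D=\widetilde O(\kappa d^2)$, and this order cannot be reduced. A single algorithm attains the upper bound without knowing the context distribution. The same bounds determine which parameter-dependent budgets for regret and violation can be met. We deduce a necessary and sufficient condition for sublinear loss. For polytopes and centered balls, the minimax loss is either linear or $\widetilde O(T^{2/3})$. In general every exponent in $[1/2,1)$ occurs, and every exponent in $[1/2,2/3)$ occurs even under full-rank coverage.

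## 1 Introduction

A contextual bandit learner sees a context, takes an action, and is told the reward of that action alone. Counterfactual fairness (Kusner et al., 2017) adds a requirement about a world that the learner never sees. In the causal logistic bandit of Chen et al. (2025), the mean reward may move by at most $\tau$ when the protected attribute is changed by intervention. Both worlds are described by known feature maps and one unknown parameter. The fairness of an action must therefore be inferred from the rewards of other actions in other contexts, and those actions may themselves be costly or unfair.

The closest work is that of Huh, Bae and Lee (2026). They exhibit an instance on which every policy has linear loss. They then assume that the factual covariance pooled over actions has full rank, relaxing a condition of Chen et al. (2026), and bound regret and violation by
$$\widetilde O\big([V_\star\min\{\log K,d\}]^{1/3}T^{2/3}+\kappa d/\sigma_0^2\big).$$
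Here $V_\star$ is an estimation variance under uniform exploration. They also construct families on which the leading term is unimprovable. These results describe the hardest members of a class. They leave open how hard a given instance is, which instances without full rank are learnable, and how to explore when uniform exploration is wasteful.

We answer these questions through one quantity. Suppose that the learner cannot yet tell apart the parameters in a finite set $C$. This situation ends only when it has collected enough information or when time runs out. The confusion scale $\Gamma$ is the least loss per unit of progress toward either end, maximized over $C$ and over priors on $C$.

**Results.** Let $\mathfrak M_T$ be the minimax expected sum of stage-wise positive regret and violation on a given instance. We make three contributions.

1. *A lower bound for every instance.* No policy has worst-case loss much below $\Gamma(T\log T)/\log T$, even if it knows the context distribution. Standard tools do not give this bound. Arguments with fewer than $d$ environments can miss a linear loss, and the constrained decision-estimation coefficient can predict $\sqrt T$ when the loss is $\widetilde\Omega(T^{2/3})$.

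2. *One algorithm that matches it.* Algorithm 1 has loss $\widetilde O(D\,\Gamma(T/D)+D)$ without knowing $\Gamma$ or the context distribution. The ratio between the two bounds involves no coverage constant, margin or gap. Moreover, if any policy meets given parameter-dependent budgets for regret and violation, Algorithm 1 meets them up to a factor $\widetilde O(\kappa d^2)$.

3. *The exact coverage condition and the possible rates.* Sublinear loss is possible exactly when factually equivalent parameters share an optimal fair decision rule. For polytopes and centered balls, this condition already gives $\widetilde O(T^{2/3})$. In general there is a continuum of rates, so no finite classification exists.

**Table 1.** Bounds on the minimax loss of a given instance, with $D=\widetilde O(\kappa d^2)$.

| Result | Instances | Guarantee |
|---|---|---|
| Lower bound (Theorem 2) | all | $\Gamma(T\log T)/(4\log T)-1/T$ |
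| Algorithm 1 (Theorem 3) | all | $O(D\,\Gamma(T/D)+D\log 2K)$ |
| Learnability (Theorem 1) | all | $o(T)$ under decision coverage, $\Theta(T)$ otherwise |
| Attainable rates (Theorem 4) | $d\le3$, $K=2$ | $\widetilde\Theta(T^\alpha)$ for each $\alpha\in[1/2,1)$ |

The results have three limitations. The general lower bound concerns the positive part of the regret, although all upper bounds and Theorems 1 and 4 also hold for signed regret. On the class of Huh et al. (2026), their bound can have better dependence on $\kappa$ and $d$. Finally, our algorithm is not computationally efficient. Appendix A discusses related work and the origin of the tools we use.

## 2 Problem Formulation

We use the model of Huh et al. (2026). An *instance* consists of a context distribution $P_X$ on a standard Borel space, actions $\mathcal A=[K]$, feature maps $\phi,\phi^G$ with values in $\mathbb R^d$, a parameter set $\Theta$, and a threshold $\tau\in[0,1]$. With $\mu(u)=1/(1+e^{-u})$, put
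$$r_\theta(x,a)=\mu(\phi(x,a)^\top\theta),\qquad r^G_\theta(x,a)=\mu(\phi^G(x,a)^\top\theta),\qquad \Delta_\theta=r_\theta-r_\theta^G.$$
The fair set is $\mathcal A_\theta(x)=\{a:|\Delta_\theta(x,a)|\le\tau\}$.

The horizon is $T\ge3$. In round $t$ the learner sees an independent $X_t\sim P_X$, plays $A_t$, and observes only $Y_t\sim\mathrm{Bern}(r_{\theta^\star}(X_t,A_t))$. The parameter $\theta^\star\in\Theta$ is unknown. We write $\phi_t=\phi(X_t,A_t)$ and let $\mathcal F_t$ be the history through round $t$.

**Assumption 1.** $\Theta$ is compact, convex and contained in the ball of radius $S\ge1$ about the origin. All factual and counterfactual features have norm at most one.

**Assumption 2.** $\mathcal A_\theta(x)\ne\varnothing$ for all $\theta\in\Theta$ and all $x$.

Both assumptions hold throughout. Let $\kappa\ge4$ be the supremum of $1/\dot\mu$ over all factual and counterfactual logits. Define
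$$r^\star_\theta(x)=\max_{a\in\mathcal A_\theta(x)}r_\theta(x,a),\qquad g_\theta(x,a)=r^\star_\theta(x)-r_\theta(x,a),\qquad v_\theta(x,a)=[|\Delta_\theta(x,a)|-\tau]_+.$$
As functions of $\theta$, $r_\theta$ is $\frac14$-Lipschitz and $v_\theta$ is $\frac12$-Lipschitz. In contrast, $r_\theta^\star$ can jump when an action becomes fair.

The regret $R_T$, the positive regret $R_T^+$ and the violation $V_T$ are the sums of $g_{\theta^\star}$, $[g_{\theta^\star}]_+$ and $v_{\theta^\star}$ over the $T$ rounds. Using $R_T^+$ prevents the learner from paying for regret with unfair actions. The upper bounds of Huh et al. (2026) are proved round by round, so they also hold for $R_T^+$.

A *budget* is a Borel map $b=(b_R,b_V):\Theta\to[1,T]^2$. It defines the loss
$$\ell_\theta(x,a)=\frac{[g_\theta(x,a)]_+}{b_R(\theta)}+\frac{v_\theta(x,a)}{b_V(\theta)}\in[0,2],\qquad L_T=\sum_{t=1}^T\ell_{\theta^\star}(X_t,A_t).$$
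The minimax loss is $\mathfrak M_T=\inf_\pi\sup_{\theta\in\Theta}\mathbb E_{\theta,\pi}L_T$. The policy $\pi$ may depend on the whole instance, including $P_X$.

Theorems 2 and 3, their lemmas and Corollary 1 allow any budget. Elsewhere $b\equiv(1,1)$, so that $L_T=R_T^++V_T$. In that case the signed criterion satisfies
$$\mathfrak M_T^{\rm sgn}:=\inf_\pi\sup_{\theta}\max\{\mathbb E_{\theta,\pi}R_T,\ \mathbb E_{\theta,\pi}V_T\}\le\mathfrak M_T.$$

A *decision rule* $p$ is a Markov kernel from contexts to actions. We write $\mathbb E_p$ for expectation over $X\sim P_X$ and $A\sim p(\cdot\mid X)$. The letter $c$ denotes a positive universal constant that may change between occurrences.

## 3 Coverage and the Confusion Scale $\Gamma$

### 3.1 Coverage and Learnability

Let $\Sigma=\mathbb E_p[\phi\phi^\top]$ for the uniform rule $p$, and let $Q$ be the orthogonal projection onto the range of $\Sigma$. Almost surely, every factual feature lies in this range. Parameters in the same *fiber*
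$$F(\eta)=\{\theta\in\Theta:Q\theta=\eta\},\qquad \eta\in Q\Theta,$$
therefore give the same law of observations under every policy.

**Assumption 3 (Decision coverage).** Every fiber $F$ has a measurable map $a_F$ from contexts to actions such that, for each $\theta\in F$, $a_F(X)$ is almost surely an optimal fair action for $\theta$.

This holds when $\Sigma\succ0$, since the fibers are then points. It can also hold when the counterfactual effect is not identified, as in Section 6. We use it only in the next theorem.

**Theorem 1 (Learnability).** *Fix an instance. Implied constants may depend on it.*

1. *If Assumption 3 fails, then $\mathfrak M_T\ge\mathfrak M_T^{\rm sgn}=\Omega(T)$.*
2. *If it holds, then Algorithm 1 with $\delta=1/T$ has $\sup_\theta\mathbb E_\theta L_T=o(T)$.*
3. *If it holds, and $\Sigma\succ0$ or $\Theta$ is a polytope or a Euclidean ball centered at the origin, then this bound improves to $\widetilde O(T^{2/3})$.*

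The condition cannot be checked on pairs of parameters. Take one context and $K=d\ge3$ actions. Let $\Theta$ be the probability simplex, and set $\phi=0$, $\phi^G(x,a)=e_a$ and $\tau=\mu(1/2)-1/2$. Action $a$ is unfair exactly when $\theta_a>1/2$. Any $d-1$ parameters thus share an optimal fair action, but the $d$ vertices do not. The loss is linear, yet every subfamily of fewer than $d$ environments admits zero loss.

### 3.2 The Confusion Scale $\Gamma$

For a finite set $C\subseteq\Theta$ and a probability distribution $\nu$ on $C$, put
$$\ell_\nu=\sum_{\theta\in C}\nu(\theta)\ell_\theta,\qquad w_C(x,a)=\min\Big\{1,\ \max_{\theta,\theta'\in C}\big(\phi(x,a)^\top(\theta-\theta')\big)^2\Big\}.$$

**Definition 1 (Confusion scale).** For $n>0$, let
$$\rho_n(C,\nu)=\inf_p\frac{\mathbb E_p\,\ell_\nu}{1/n+\mathbb E_p\,w_C},\qquad \Gamma_\theta(n)=\sup_{C\ni\theta,\ \nu}\rho_n(C,\nu),\qquad \Gamma(n)=\sup_{\theta\in\Theta}\Gamma_\theta(n).$$

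The numerator averages over $C$, whereas the denominator takes a maximum over $C$. Because of the maximum, no member of $C$ can be ruled out until the accumulated width is appreciable. This is what allows a lower bound for a discontinuous loss.

The optimization over decision rules reduces to a scalar equation.

**Lemma 1.** *The ratio $\rho_n(C,\nu)$ is nondecreasing in $n$. It is the unique zero on $[0,\infty)$ of the strictly decreasing function*
$$\Psi(B)=\mathbb E\min_{a}\{\ell_\nu(X,a)-B\,w_C(X,a)\}-B/n.$$

*Proof.* Monotonicity in $n$ is immediate. The function $\Psi$ is continuous and strictly decreasing, with $\Psi(0)\ge0$ and $\Psi(B)\to-\infty$. It equals $\min_p\{\mathbb E_p\ell_\nu-B(1/n+\mathbb E_pw_C)\}$. Hence $\Psi(B)\ge0$ exactly when $B\le\rho_n(C,\nu)$. ∎

The target scale of Huh et al. (2026) gives one upper bound on $\Gamma$. Let $I_\star=\mathbb E_p[\dot\mu(\phi^\top\theta^\star)\phi\phi^\top]$ for the uniform rule. Their scale is
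$$V_\star=\operatorname*{ess\,sup}_x\max_a\max\big\{\|\nabla r_{\theta^\star}(x,a)\|^2_{I_\star^{-1}},\ \|\nabla\Delta_{\theta^\star}(x,a)\|^2_{I_\star^{-1}}\big\}.$$

**Proposition 1.** *If $\lambda_{\min}(\Sigma)=\sigma_0^2>0$, then $\Gamma_{\theta^\star}(n)\le7V_\star^{1/3}n^{2/3}+8S^2/\sigma_0^2$.*

The proof tries only two rules in Definition 1, namely uniform exploration and optimistic exploitation. Optimizing over all rules can lower the exponent.

## 4 Lower Bounds

### 4.1 The General Lower Bound

**Theorem 2 (General lower bound).** *For every instance, budget and policy $\pi$, every finite $C\subseteq\Theta$, and every distribution $\nu$ on $C$,*
$$\sum_{\theta\in C}\nu(\theta)\,\mathbb E_{\theta,\pi}L_T\ \ge\ \frac{\rho_{T\log T}(C,\nu)}{4\log T}-\frac1T.$$

*Proof Sketch.* Call a round active if the widths $w_C$ accumulated before it sum to at most $1/\log T$. In active rounds, the likelihood of each member of $C$ is, with high probability, at least a constant times that of a fixed reference member. Each active round therefore costs a constant times $\rho$ times its width plus its share of the horizon. Either the widths or the shares add up to $1/\log T$. Appendix D gives the full proof. ∎

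### 4.2 A Two-Context Two-Action Construction

One might expect $\sqrt T$ loss whenever the optimal fair policy is informative at every parameter. This fails because the learner may not know *which* informative action is free. The same effect defeats the constrained decision-estimation coefficient of Foster, Golowich and Han (2023), which we transcribe to our loss as
$$\mathrm{dec}(\varepsilon)=\sup_{\bar\theta\in\Theta}\inf_p\sup_{\theta\in\Theta}\big\{\mathbb E_p\ell_\theta:\ \mathbb E_p(\phi^\top(\theta-\bar\theta))^2\le\varepsilon^2\big\}.$$
In problems where the loss is observed, a coefficient of order $\varepsilon$ corresponds to regret $\widetilde O(\sqrt T)$.

**Proposition 2.** *For each $T\ge64$ there is an instance with two contexts, $d=K=2$ and $\Sigma=I/8$ such that $\mathrm{dec}(\varepsilon)\le\varepsilon$ for all $\varepsilon>0$, while*
$$\mathfrak M_T\ge \frac{T^{2/3}}{240(\log T)^{1/3}}-\frac1T.$$

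## 5 Algorithm and Upper Bounds

Lemma 1 suggests playing the action that minimizes $\ell_\nu-Bw_C$ in the current context. This rule does not involve $P_X$. It needs a bound on the widths, a prior $\nu$, and a price $B$ for information. We learn all three online.

### 5.1 Confidence Sets and Representatives

Fix $\delta\in(0,1/3]$ and set
$$N=(1+4ST)^d,\qquad \beta=\log(N/\delta)+2,\qquad D=18\kappa\beta d\log(1+S^2T).$$
Let $\widehat\theta_t$ minimize $\mathcal L_t(\theta)=\sum_{s<t}[\log(1+e^{\phi_s^\top\theta})-Y_s\phi_s^\top\theta]$ over $\Theta$. With $\Lambda_t=S^{-2}I+\sum_{s<t}\phi_s\phi_s^\top$, define
$$\mathcal C_t=\{\theta\in\Theta:\mathcal L_t(\theta)\le\mathcal L_t(\widehat\theta_t)+\beta\},\qquad u_t(x,a)=\min\{1,\ 9\kappa\beta\|\phi(x,a)\|^2_{\Lambda_t^{-1}}\}.$$

**Lemma 2.** *Every finite $C\subseteq\mathcal C_t$ has $w_C\le u_t$, and $\sum_{t\le T}u_t(X_t,A_t)\le D$. With probability at least $1-\delta$, every $\theta\in\Theta$ within distance $1/T$ of $\theta^\star$ lies in $\mathcal C_t$ for all $t\le T$.*

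The prior will be supported on finitely many representatives. A fixed grid is not enough, because $\ell_\theta$ is discontinuous in $\theta$. We therefore refine a grid using past contexts.

Take a maximal $1/(2T)$-separated subset of $\Theta$. It has at most $N$ points, and its Voronoi cells partition $\Theta$ into sets of diameter at most $1/T$. Let $J=\lfloor\log_2T\rfloor$. For $k=0,\dots,J$, *stage* $k$ consists of the rounds $\mathcal T_k=[2^k,2^{k+1})\cap[T]$. Two parameters are *equivalent* in stage $k$ if they have

- the same cell,
- the same values of $\lfloor\log_2b_R\rfloor$ and $\lfloor\log_2b_V\rfloor$, and
- the same fair set at $X_s$ for every $s<2^k$.

Let $\Theta_k$ contain one representative of each class. The choice can be made universally measurable by the Jankov–von Neumann selection theorem.

**Lemma 3.** *There is a number $\Pi\ge1$ with $\log\Pi\le cd^2\log(TK+1)$ such that $|\Theta_k|\le N(J+1)^2\Pi$. With probability at least $1-\delta$, for every $k$, the representative $\widetilde\theta_k$ of $\theta^\star$ satisfies*
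$$\sum_{t\in\mathcal T_k}\ell_{\theta^\star}(X_t,A_t)\le2\sum_{t\in\mathcal T_k}\ell_{\widetilde\theta_k}(X_t,A_t)+\frac{|\mathcal T_k|}{T}+6\log\frac{(J+1)\Pi}{\delta}.$$

### 5.2 Priced Exploration

The learner can compute $\ell_\theta(X_t,A_t)$ for every candidate $\theta$. The algorithm moves its prior toward the plausible candidates under which it has been doing badly. It raises the price of information as the loss under this prior accumulates.

> **Algorithm 1: Priced exploration**
>
> **Input:** $T,\delta,\tau,\phi,\phi^G,\Theta,\kappa,b$. Set $B_1=1$.
>
> For $t=1,\dots,T$:
> 1. If $t=2^k$, form $\Theta_k$ and give each of its members weight one.
> 2. Set to zero the weight of every representative outside $\mathcal C_t$. Let $\nu_t$ be the distribution proportional to the weights, or the point mass at $\widehat\theta_t$ if all weights vanish.
> 3. Observe $X_t$, play $A_t\in\arg\min_a\{\ell_{\nu_t}(X_t,a)-B_tu_t(X_t,a)\}$, and observe $Y_t$.
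> 4. Multiply the weight of each representative $\theta$ by $1+\ell_\theta(X_t,A_t)/2$.
> 5. Set $B_{t+1}=B_t+\ell_{\nu_t}(X_t,A_t)/(7D)$.

**Theorem 3 (Priced exploration).** *For every instance, budget and $\theta^\star\in\Theta$, with probability at least $1-3\delta$,*
$$L_T\le60D\,\Gamma_{\theta^\star}(T/D)+cD\log(2K).$$

*Proof Sketch.* Lemma 3 and the multiplicative update bound $L_T$ by the loss under the priors $\nu_t$. Once $B_t\ge\Gamma_{\theta^\star}(T/D)$, Lemma 1 bounds the expected prior loss of a round by $B_t$ times the expectation of $u_t+D/T$. The terms $u_t+D/T$ sum to at most $2D$. The price can therefore grow by only a constant factor after that time, and the final price bounds the total prior loss. Appendix E gives the full proof. ∎

**Corollary 1 (Characterization).** *Take $\delta=1/T$, so that $D=O(\kappa d^2\log^2(ST))$. For every instance and budget,*
$$\frac{\Gamma(T\log T)}{4\log T}-\frac1T\ \le\ \mathfrak M_T\ \le\ \sup_\theta\mathbb E_{\theta,\mathrm{Alg.\,1}}L_T\ \le\ cD\big[\Gamma(T/D)+\log 2K\big].$$
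*In particular, the worst-case loss of Algorithm 1 is at most $cD\log T\,[\mathfrak M_T+\log2K]$.*

*Proof.* Combine Theorems 2 and 3. The failure event adds at most $6$ to the expectation. For the last claim, use $\Gamma(T/D)\le\Gamma(T\log T)$. ∎

This also describes the whole trade-off between regret and violation. If some policy has $\mathbb E_\theta R_T^+\le b_R(\theta)$ and $\mathbb E_\theta V_T\le b_V(\theta)$ for all $\theta$, then $\mathfrak M_T\le2$, and so $\Gamma(T\log T)\le10\log T$. Conversely, under the last inequality, Algorithm 1 meets both budgets at every $\theta$ up to the factor $cD\log(TK)$.

The size of $D$ is not an artifact of the analysis.

**Proposition 3.** *For all $d\ge2$, $\lambda\ge2$ and $T\ge e^\lambda d^{5/2}$, there is an instance with $\kappa\asymp e^\lambda$, $S=2\lambda+1$ and $\log K=O(d)$ such that*
$$\Gamma(n)\le(2/d)^{1/3}n^{2/3}\ \text{ for all }n,\qquad \mathfrak M_T\ge c(\kappa d)^{1/3}T^{2/3}.$$

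On these instances $D'\,\Gamma(T/D')\le(2D'/d)^{1/3}T^{2/3}$ for every $D'>0$. Theorem 3 is therefore false with any $D'=o(\kappa d^2)$ in place of $D$.

## 6 Attainable Rates

Fix $q\in(0,1]$ and $\gamma\ge0$. With probability $1/2$ the context equals $1$. Otherwise it has distribution function $u^\gamma$ on $[0,1]$, which means a point mass at $0$ when $\gamma=0$. Set $\tau=0$ and
$$\Theta=\{(1,s,y):0\le s\le1,\ s\le y\le s^q\}.$$
There is a high-reward action $H$ and an informative action $E$, with features
$$\phi(x,H)=0,\qquad \phi^G(x,H)=e_3/2,\qquad \phi(x,E)=\phi^G(x,E)=-(xe_1+e_2)/2.$$
The exponent $\gamma$ controls how often information is cheap. The exponent $q$ controls how well the identified coordinate $s$ bounds the coordinate $y$ that decides fairness.

When $q=1$ we have $y=s$. In that case we delete the third coordinate and put $\phi^G(x,H)=e_2/2$. Then $\Sigma\succ0$, because $X$ is not constant.

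**Theorem 4 (A continuum of rates).** *For this instance,*
$$\frac{T^\alpha}{80}\le\mathfrak M_T^{\rm sgn}\le\mathfrak M_T=\widetilde O(T^\alpha),\qquad \alpha=\frac{2+2\gamma-q}{2+2\gamma+q\gamma}.$$

Taking $q=1$ gives every exponent in $[1/2,2/3)$ under the assumptions of Huh et al. (2026). Taking $\gamma=0$ gives every exponent in $[1/2,1)$ with two contexts. None of these instances depends on $T$.

**Corollary 2.** *If there are finitely many contexts and $\Theta$ is semialgebraic, then $1+\mathfrak M_T=\widetilde\Theta(T^\alpha)$ for some rational $\alpha\in[0,1]$. Every rational $\alpha\in[1/2,1]$ occurs.*

## Appendix A. Related Work

**Causal bandits and counterfactual fairness.** Huang et al. (2022) study counterfactual fairness in causal bandits, and Chen et al. (2025, 2026) treat logistic rewards. Huh et al. (2026) give minimax lower bounds for this model and point out its connection to partial monitoring. Our examples reuse their division into high-reward and informative actions. Our exploitation rules in Appendices B and C adapt their optimistic screening. Xue et al. (2026) obtain minimax rates under a different constraint, Lipschitz fairness of the policy.

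**Bandits with constraints.** Counting only the positive part of each round's regret follows Efroni et al. (2020) and Gangrade et al. (2024). In those works the learner receives feedback on the constraint.

**Partial monitoring.** Finite games have four possible rates (Bartók et al., 2014; Kirschner et al., 2020, 2023). Definition 1 is a relative of the information ratio of Russo and Van Roy (2014). Kirschner et al. derive upper bounds from a confidence-set version of that ratio, including a contextual version that uses a known context distribution. Lattimore (2022) shows that an information ratio determines the regret exponent of adversarial finite-action games, and that every exponent in $[1/2,1]$ occurs there. In these games the expected loss is linear in the environment's parameter or mixed strategy. Our comparator is discontinuous in the parameter. Balagopalan et al. (2026) give efficient algorithms for contextual partial monitoring with general function classes.

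**General complexity measures.** Subtracting priced information from the loss is the principle behind the decision-estimation coefficient (Foster et al., 2021). Foster, Foster, Golowich and Rakhlin (2023) and Chen and Rakhlin (2025) extend it to unobserved losses. The former show that, for the risk of a final decision, gaps between upper and lower bounds are unavoidable for a broad class of complexity measures. This does not conflict with Corollary 1, which concerns cumulative loss.

**Statistical tools.** Likelihood-based confidence sets follow Lee et al. (2024). Summing widths follows Abbasi-Yadkori et al. (2011) and Russo and Van Roy (2013). Best responses to multiplicative weights come from Freund and Schapire (1999), and covers rebuilt from past contexts come from Lazaric and Munos (2009). The role of $q$ in Section 6 parallels the modulus of continuity of Donoho and Liu (1991).

## Appendix B. Proof of Theorem 1

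Parts 2 and 3 use Corollary 1, whose proof does not depend on this appendix.

### B.1 Necessity

Let $F$ be a fiber for which Assumption 3 fails. For finite $C\subseteq F$, let $Z_C(x)$ be the set of actions that are optimal and fair at $x$ for all $\theta\in C$.

Suppose that $Z_C(X)\neq\varnothing$ almost surely for every such $C$. Choose increasing sets $C_j$ with $\mathbb E|Z_{C_j}(X)|\to\inf_C\mathbb E|Z_C(X)|$, and put $Z=\bigcap_jZ_{C_j}$. Since $\mathcal A$ is finite, $Z(X)\ne\varnothing$ almost surely. Adding any $\theta\in F$ to the sets $C_j$ cannot lower the limit, so $Z(X)\subseteq Z_{\{\theta\}}(X)$ almost surely. Then $a_F=\min Z$ satisfies Assumption 3, a contradiction.

Hence some finite $C\subseteq F$ has
$$c_1:=\mathbb E\min_a\sum_{\theta\in C}\ell_\theta(X,a)>0.$$
Let $U_\theta=\{x:0<v_\theta(x,a)\le u\text{ for some }a\}$, with $u>0$ so small that $\sum_{\theta\in C}P_X(U_\theta)\le c_1/2$. We have $g_\theta\ge0$ for fair actions and $g_\theta\ge-1$ always. Therefore
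$$\ell_\theta\le g_\theta+(1+1/u)v_\theta+\mathbf 1_{U_\theta}.$$
All members of $C$ give the same law of histories. Summing over rounds and over $C$ shows that every policy satisfies
$$\frac{c_1T}2\le\sum_{\theta\in C}\big[\mathbb E_\theta R_T+(1+1/u)\mathbb E_\theta V_T\big].$$
Thus $\mathfrak M_T^{\rm sgn}\ge c_1T/[2|C|(2+1/u)]$.

### B.2 Sufficiency

If $\Sigma=0$, there is a single fiber and $\Gamma=0$. Otherwise let $\sigma^2$ be the least positive eigenvalue of $\Sigma$, and define
$$\omega(\varepsilon)=\sup\Big\{\inf_p\max_{\theta\in C}\mathbb E_p\ell_\theta:\ C\text{ finite},\ \operatorname{diam}(QC)\le\varepsilon\Big\}.$$
Logit differences are at most $2S$. The uniform rule therefore has
$$\mathbb E_pw_C\ge\|\theta-\theta'\|^2_\Sigma/(4S^2)\qquad\text{for all }\theta,\theta'\in C.\tag{1}$$
Using this rule when $\operatorname{diam}(QC)>\varepsilon$ gives
$$\Gamma(n)\le\max\{8S^2/(\sigma\varepsilon)^2,\ n\,\omega(\varepsilon)\}\qquad\text{for all }\varepsilon>0.\tag{2}$$

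We claim that $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. Fairness is a closed condition on $\theta$, so $r^\star_\theta(x)$ and $\ell_\theta(x,a)$ are upper semicontinuous in $\theta$. By the reverse Fatou lemma, so is $\mathbb E_p\ell_\theta$ for each fixed $p$.

If the claim fails, there are $c_2>0$ and sets $C_j$ with $\operatorname{diam}(QC_j)\to0$ and $\inf_p\max_{\theta\in C_j}\mathbb E_p\ell_\theta\ge c_2$. Along a subsequence, $QC_j$ converges to a point $\eta$. Let $p$ be the rule $a_{F(\eta)}$, and choose $\theta_j\in C_j$ with $\mathbb E_p\ell_{\theta_j}\ge c_2$. A limit point $\theta$ of these parameters lies in $F(\eta)$ and has $\mathbb E_p\ell_\theta\ge c_2$. This contradicts Assumption 3.

By (2), $\Gamma(n)=o(n)$. Since $T/D\to\infty$, Corollary 1 proves part 2.

### B.3 Polytopes and Balls

It suffices to prove $\omega(\varepsilon)=O(\varepsilon)$, because (2) with $\varepsilon=n^{-1/3}$ then gives $\Gamma(n)=O(n^{2/3})$.

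Fix a finite $C$ with $\operatorname{diam}(QC)\le\varepsilon$. At a context $x$, let $\widetilde\theta$ maximize $r^\star_\theta(x)$ over $C$, and put $a=a_{F(Q\widetilde\theta)}(x)$. We apply Assumption 3 only to countably many parameters determined by $C$, so a single null set of contexts can be discarded. Factual rewards depend on $\theta$ only through $Q\theta$. Hence every $\theta\in C$ satisfies
$$g_\theta(x,a)\le r_{\widetilde\theta}(x,a)-r_\theta(x,a)\le\varepsilon/4.\tag{3}$$

*Full rank or a polytope.* There is a constant $H_0$, depending only on the instance, such that each $\theta\in C$ is within $H_0\varepsilon$ of a point of $F(Q\widetilde\theta)$. For full rank take $H_0=1$, and for a polytope use Lemma 5(3). Action $a$ is fair at that point, so $v_\theta(x,a)\le H_0\varepsilon/2$.

*A centered ball.* Let $\eta=\zeta Q\widetilde\theta$, with $\zeta\in[0,1]$ chosen so that $\|\eta\|=\min_{\theta\in C}\|Q\theta\|$. Then $\|\eta-Q\widetilde\theta\|\le\varepsilon$. Each $\theta\in C$ is within $2\varepsilon$ of $\theta^\circ=\eta+(I-Q)\theta$, which lies in $F(\eta)$.

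Let $U$ be a countable dense subset of $F(\eta)$ that contains $\eta$ and all the points $\theta^\circ$. Put $a^\circ=a_{F(\eta)}(x)$. Note that $a$ is fair at the parameter $Q\widetilde\theta$, which lies in the fiber of $\widetilde\theta$.

- **Case 1: $a$ is fair at some $\theta'\in U$.** Then $r_{\theta'}(x,a^\circ)\ge r_{\theta'}(x,a)$. For $\theta\in C$ this gives $g_\theta(x,a^\circ)\le3\varepsilon/4$. Since $a^\circ$ is fair at $\theta^\circ$, we also have $v_\theta(x,a^\circ)\le\varepsilon$. Play $a^\circ$.

- **Case 2: $a$ is unfair throughout $U$.** Then $\tau>0$, because for $\tau=0$ fairness is a homogeneous linear condition and $a$ would be fair at $\eta$. On $F(\eta)$, the factual logit of $a$ is constant. Its counterfactual logit ranges over an interval $[z-h,z+h]$ whose center is attained at $\eta$. The counterfactual logits that would make $a$ fair form an interval with nonempty interior. By density of $U$, this interval misses $(z-h,z+h)$. Hence $h/\kappa\le v_\eta(x,a)\le\varepsilon/2$. It follows that $v_\theta(x,a)\le\varepsilon/2+h/4+\varepsilon\le(3/2+\kappa/8)\varepsilon$ for all $\theta\in C$. Play $a$ and use (3).

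In every case the loss is $O(\varepsilon)$ on all of $C$. ∎

## Appendix C. Proof of Proposition 1

Fix $C\ni\theta^\star$ and let $\varepsilon=\max_{\theta\in C}\|\theta-\theta^\star\|_\Sigma$. If $\varepsilon>\sigma_0$, then (1) gives $\rho_n\le8S^2/\sigma_0^2$.

Otherwise $\|\theta-\theta^\star\|_2\le1$ on $C$. The uniform rule then has $\mathbb E_pw_C\ge\varepsilon^2$, so $\rho_n\le2/\varepsilon^2$.

Put $\xi=e\sqrt{V_\star}\,\varepsilon/2$. We have $I_\star\preceq\Sigma/4$ and $\|\nabla r^G_{\theta^\star}\|_{I_\star^{-1}}\le2\sqrt{V_\star}$. Lemma 4 and Cauchy–Schwarz give $|r_\theta-r_{\theta^\star}|\le\xi$ and $|r^G_\theta-r^G_{\theta^\star}|\le2\xi$ on $C$, almost surely. Between two members of $C$, rewards thus differ by at most $2\xi$ and effects by at most $6\xi$.

In each context, play an optimal fair action of the member of $C$ with the largest $r^\star_\theta(x)$. This rule loses at most $8\xi\le11\sqrt{V_\star}\,\varepsilon$ under every $\theta\in C$. Therefore
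$$\rho_n\le\min\{2/\varepsilon^2,\ 11n\sqrt{V_\star}\,\varepsilon\}\le(242V_\star n^2)^{1/3}\le7V_\star^{1/3}n^{2/3}.\qquad∎$$

## Appendix D. Proof of Theorem 2 and Proposition 2

### D.1 Main Proof of Theorem 2

Put $\eta=1/\log T<1$ and $\rho=\rho_{T/\eta}(C,\nu)$. Fix a reference parameter $\bar\theta\in C$. Write $w_s=w_C(X_s,A_s)$ and
$$E_t=\Big\{\sum_{s<t}w_s\le\eta\Big\}\in\mathcal F_{t-1}.$$

**Change of measure.** Fix $\theta\in C$ and a round $t$. Let
$$h_s=\phi_s^\top(\bar\theta-\theta),\qquad M_t=\sum_{s<t}\big(Y_s-\mu(\phi_s^\top\bar\theta)\big)h_s.$$
On $E_t$, every earlier $w_s$ is below one, so $\sum_{s<t}h_s^2\le\eta$. By Hoeffding's lemma, $\exp(\lambda M_t-\lambda^2\sum_{s<t}h_s^2/8)$ has expectation at most one under $\bar\theta$. Taking $\lambda=4/\eta$ gives
$$\mathbb P_{\bar\theta}(E_t\cap\{M_t>1\})\le e^{-2/\eta}=T^{-2}.$$

Consider the first $t-1$ rounds together with $(X_t,A_t)$. The factors for contexts and actions cancel in the likelihood ratio. By Lemma 4,
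$$\log\frac{d\mathbb P_{\bar\theta}}{d\mathbb P_\theta}\le M_t+\frac18\sum_{s<t}h_s^2.$$
This is at most $9/8$ on $E_t\cap\{M_t\le1\}$. Since $0\le\ell_\theta\le2$,
$$\mathbb E_\theta\,\ell_\theta(X_t,A_t)\ge e^{-9/8}\Big(\mathbb E_{\bar\theta}\big[\mathbf 1_{E_t}\ell_\theta(X_t,A_t)\big]-2T^{-2}\Big).\tag{4}$$

**Accumulating progress.** Given $\mathcal F_{t-1}$, the policy acts in round $t$ by some decision rule. Definition 1 therefore gives
$$\sum_{t=1}^T\mathbb E_{\bar\theta}\big[\mathbf 1_{E_t}\ell_\nu(X_t,A_t)\big]\ge\rho\ \mathbb E_{\bar\theta}\sum_{t=1}^T\mathbf 1_{E_t}\Big(w_t+\frac\eta T\Big).\tag{5}$$
The last sum is at least $\eta$ on every path. If $E_1,\dots,E_T$ all hold, the terms $\eta/T$ suffice. Otherwise let $E_t$ be the first event to fail. All rounds $s<t$ are then counted, and their widths sum to more than $\eta$.

Average (4) over $\nu$, sum over $t$, and apply (5). The resulting lower bound is $e^{-9/8}(\rho\eta-2/T)$. Since $1/4<e^{-9/8}<1/2$, the theorem follows. ∎

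### D.2 Proof of Proposition 2

Let $n=T\log T$ and $\eta=n^{-1/3}\le1/4$. Take $X$ uniform on $\{-1,1\}$, $\tau=0$, and $\Theta=\{(1,s):|s|\le\eta\}$. Define
$$\phi(x,H)=0,\qquad\phi^G(x,H)=(e_2-x\eta e_1)/2,\qquad\phi(x,E)=\phi^G(x,E)=(xe_2-e_1)/2.$$
Then $\Sigma=I/8$. Action $E$ is always fair and has logit at most $-3/8$. Action $H$ has the higher reward and is fair in context $x$ exactly when $s=x\eta$. Its loss is at most $|s-x\eta|/8$.

**The minimax loss.** Let $\nu$ be uniform on the set $C$ of the two endpoints. In each context, one endpoint gives $E$ regret at least $3/40$, and the other gives $H$ violation at least $\eta/5$. The widths are $w_C(x,E)=\eta^2$ and $w_C(x,H)=0$. Hence
$$\rho_n(C,\nu)\ge\min\Big\{\frac{3/80}{1/n+\eta^2},\ \frac{n\eta}{10}\Big\}\ge\frac{n^{2/3}}{60}.$$
Theorem 2 now gives the stated bound.

**The coefficient.** If $\eta\le3\varepsilon$, always playing $H$ loses at most $\eta/4\le\varepsilon$.

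Suppose that $\eta>3\varepsilon$. By symmetry, assume that the reference parameter has $\bar s\ge0$. Play $E$ in context $-1$. The constraint in $\mathrm{dec}(\varepsilon)$ then forces $(s-\bar s)^2\le8\varepsilon^2$, so $|s-\bar s|<3\varepsilon$. Thus $s\ne-\eta$, and $E$ is optimal in that context.

In context $+1$, play $E$ if $\eta-\bar s\ge3\varepsilon$. It is optimal there because $s\ne\eta$. Otherwise play $H$, which loses at most $6\varepsilon/8$. ∎

## Appendix E. Proof of Theorem 3

We first prove the theorem from Lemmas 2 and 3, and then prove the lemmas. Write $y_t=\ell_{\nu_t}(X_t,A_t)$ and $G=\Gamma_{\theta^\star}(T/D)$.

**Step 1: one round.** Let $\xi_t=\mathbf 1\{\theta^\star\in\mathcal C_t,\ B_t\ge G\}$. The quantities $\xi_t$, $\nu_t$, $B_t$ and $u_t$ are all determined before $X_t$ arrives.

Suppose that $\xi_t=1$. The set $C=\operatorname{supp}(\nu_t)\cup\{\theta^\star\}$ lies in $\mathcal C_t$, so $w_C\le u_t$. Also $B_t\ge\rho_{T/D}(C,\nu_t)$. The choice of $A_t$ and Lemma 1 give
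$$\mathbb E[y_t-B_tu_t(X_t,A_t)\mid\mathcal F_{t-1}]\le\mathbb E_X\min_a\{\ell_{\nu_t}(X,a)-B_tw_C(X,a)\}\le\frac{B_tD}{T}.$$
Put $m_t=\xi_ty_t/B_t\in[0,2]$ and $z_t=\xi_tu_t(X_t,A_t)\in[0,1]$. We have shown that $\mathbb E[m_t-z_t\mid\mathcal F_{t-1}]\le D/T$ in every round.

**Step 2: concentration.** Let $\zeta_t=m_t/8-z_t/2$. Then $|\zeta_t|\le1$ and $\zeta_t^2\le m_t/32+z_t/4$, so
$$e^{\zeta_t}\le1+\zeta_t+\zeta_t^2\le1+(m_t-z_t)/4.$$
Hence $\mathbb E\exp(\sum_t\zeta_t)\le e^{D/4}$. Lemma 2 gives $\sum_tz_t\le D$. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_tm_t\le4\sum_tz_t+2D+8\log(1/\delta)\le7D.\tag{6}$$
From now on, work on this event and on the events of Lemmas 2 and 3.

**Step 3: the price.** If $B_{T+1}\ge G$, let $t_0$ be the first index with $B_{t_0}\ge G$. Then $B_{t_0}\le G+1$, and $\xi_t=1$ for $t_0\le t\le T$. By (6),
$$\log\frac{B_{T+1}}{B_{t_0}}=\sum_{t=t_0}^T\log\Big(1+\frac{m_t}{7D}\Big)\le1.$$
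So $B_{T+1}\le e(G+1)$, and this is also true if $B_{T+1}<G$. Therefore
$$\sum_ty_t=7D(B_{T+1}-1)\le20D(G+1).\tag{7}$$

**Step 4: the weights.** The representative $\widetilde\theta_k$ is within $1/T$ of $\theta^\star$, so its weight is never set to zero. In round $t$, the total weight grows by a factor of at most $1+y_t/2\le e^{y_t/2}$. Also $1+u\ge2^u$ on $[0,1]$. Comparing the final weight of $\widetilde\theta_k$ with the total weight gives
$$\sum_{t\in\mathcal T_k}\ell_{\widetilde\theta_k}(X_t,A_t)\le3\log|\Theta_k|+\frac32\sum_{t\in\mathcal T_k}y_t.$$
Sum over the stages, and use Lemma 3 and (7):
$$L_T\le60D(G+1)+1+6(J+1)\log\frac{N(J+1)^3\Pi^2}{\delta}.$$
Finally, $J+1\le c\log(1+S^2T)$, and the last logarithm is at most $cd\beta\log(2K)$. All terms other than $60DG$ therefore sum to at most $cD\log(2K)$. ∎

### E.1 Proof of Lemma 2

Let $W_t=\sum_{s<t}\phi_s\phi_s^\top$. On $\Theta$, the Hessian of $\mathcal L_t$ is at least $W_t/\kappa$. Since $\widehat\theta_t$ minimizes $\mathcal L_t$ over a convex set,
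$$\mathcal L_t(\theta)-\mathcal L_t(\widehat\theta_t)\ge\|\theta-\widehat\theta_t\|_{W_t}^2/(2\kappa)\qquad(\theta\in\Theta).$$
Any $\theta,\theta'\in\mathcal C_t$ thus satisfy $\|\theta-\theta'\|^2_{\Lambda_t}\le8\kappa\beta+4\le9\kappa\beta$. Cauchy–Schwarz gives $w_C\le u_t$, and Lemma 5(1) gives $\sum_tu_t(X_t,A_t)\le D$.

For each of the at most $N$ grid points $\theta$, the process $\exp(\mathcal L_t(\theta^\star)-\mathcal L_t(\theta))$ is a nonnegative martingale with mean one. By Ville's inequality, with probability at least $1-\delta$, all these processes stay below $N/\delta$. The function $\mathcal L_t$ is $T$-Lipschitz. Using the grid point nearest to $\widehat\theta_t$ gives
$$\mathcal L_t(\theta^\star)\le\mathcal L_t(\widehat\theta_t)+\log(N/\delta)+1.$$
Moving $\theta^\star$ by at most $1/T$ adds at most one more. ∎

### E.2 Proof of Lemma 3

Given two feature vectors, fairness under $\theta$ can be decided with $O(d)$ arithmetic operations and comparisons and two exponentials. By Lemma 5(2), these indicators form a class of VC dimension $d_0\le cd^2$. Put $\Pi=(TK+1)^{d_0}$. By Sauer's lemma, any sequence of at most $T$ contexts admits at most $\Pi$ sequences of fair sets as $\theta$ varies. This proves the bound on $|\Theta_k|$.

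Say that $\theta$ *disagrees* in round $t$ if $\mathcal A_\theta(X_t)\ne\mathcal A_{\theta^\star}(X_t)$. Put $j_0=3\log((J+1)\Pi/\delta)\ge1$. We claim that, with probability at least $1-\delta$, for every $k$, each parameter with no disagreement before stage $k$ has at most $j_0$ disagreements in that stage.

Stage $0$ has only one round. For $k\ge1$, let $n$ be the last round of the stage, so that $|\mathcal T_k|/n\le2/3$. A uniformly random permutation of $X_1,\dots,X_n$ preserves their law. Given these contexts, there are at most $\Pi$ possible sets of disagreeing rounds. The permutation moves a given set of size $j$ entirely into $\mathcal T_k$ with probability at most $(2/3)^j\le e^{-j/3}$. The claim thus fails in stage $k$ with probability at most $\Pi e^{-j_0/3}=\delta/(J+1)$. A union bound proves the claim.

Now consider a round in which $\widetilde\theta_k$ does not disagree. The fair sets coincide and $\|\widetilde\theta_k-\theta^\star\|\le1/T$. So the values of $g$ under the two parameters differ by at most $1/(2T)$, and so do the values of $v$. Each budget at $\widetilde\theta_k$ is at most twice its value at $\theta^\star$. Hence $\ell_{\theta^\star}\le2\ell_{\widetilde\theta_k}+1/T$ in that round. The remaining rounds of the stage contribute at most $2j_0$. ∎

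## Appendix F. Proof of Proposition 3

Put $m=d-1$ and $\varepsilon=(e^\lambda m/T)^{1/3}\le m^{-1/2}$. Let $X$ be uniform on $[m]$, and set
$$\Theta=\{(2\lambda,s):s\in[-\varepsilon,\varepsilon]^m\},\qquad\tau=\mu(1)-1/2.$$

Two actions $H_\pm$ have $\phi=0$ and $\phi^G(x,H_\pm)=(1/(2\lambda),\pm e_x/2)$. Thus $H_\pm$ is fair exactly when $\pm s_x\le0$. Otherwise its violation lies in $[|s_x|/14,|s_x|/8]$.

For each $z$ in a $1/2$-net of the unit sphere of $\mathbb R^m$, of size at most $5^m$, an action $E_z$ has $\phi=\phi^G=(-1/2,z/2)$. Its logit is within $1/2$ of $-\lambda$. Hence its regret is at least $1/4$, and $\kappa\asymp e^\lambda$.

**The confusion scale.** Let $C$ have diameter $h\le2$. Some $E_z$ has width at least $h^2/16$ and loss at most one. Playing an optimal action of a fixed member $(2\lambda,\bar s)$ of $C$ has expected loss at most $\|s-\bar s\|_1/(8m)\le h/(8\sqrt m)$. Therefore
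$$\rho_n\le\min\{16/h^2,\ nh/(8\sqrt m)\}\le m^{-1/3}n^{2/3}\le(2/d)^{1/3}n^{2/3}.$$

**The minimax loss.** We use Assouad's method. Draw $s$ uniformly from $\{\pm\varepsilon\}^m$, and let $\bar N$ be the average expected number of plays of the actions $E_z$. If $\bar N\ge T\varepsilon/2$, the average loss is at least $T\varepsilon/8$.

Suppose that $\bar N<T\varepsilon/2$. By Lemma 4, one play of $E_z$ contributes at most $e^{-\lambda}z_i^2\varepsilon^2$ to the divergence between $s$ and its flip in coordinate $i$. Averaged over $s$ and $i$, the divergence between histories is at most $e^{-\lambda}\varepsilon^2\bar N/m\le1/2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$.

The context $X_t$ is independent of the past, and flipping coordinate $X_t$ changes the unique optimal fair action. Each round therefore has a wrong action with average probability at least $1/4$. The average loss is at least $T\varepsilon/56$.

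In both cases $\mathfrak M_T\ge T\varepsilon/56\ge c(\kappa d)^{1/3}T^{2/3}$. ∎

## Appendix G. Proof of Theorem 4 and Corollary 2

Put $k=2+q\gamma/(1+\gamma)$, so that $\alpha=1-q/k$. Action $H$ is fair only at $\theta_0=(1,0,0)$. At $\theta_0$, action $H$ has zero loss and $E$ has regret in $[x/10,x/8]$. At every other parameter, $E$ has zero loss, while $H$ has no positive regret and has violation in $[y/10,y/8]$.

**Upper bound.** If $\theta_0\notin C$ or $C=\{\theta_0\}$, then $\rho_n=0$. Otherwise let $s>0$ be the largest second coordinate in $C$. Then $w_C(x,E)=s^2/4$ and $\ell_\nu(x,H)\le s^q/8$.

Always playing $H$ gives $\rho_n\le ns^q$. Alternatively, let $u=s^{q/(1+\gamma)}$ and play $E$ exactly when $x\le u$. This event has probability between $u^\gamma/2$ and $u^\gamma$. The rule has expected loss at most $s^q/4$ and expected width at least $s^k/8$. Hence
$$\rho_n\le\min\{ns^q,\ 2s^{q-k}\}\le2n^\alpha.$$
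Corollary 1 gives $\mathfrak M_T=\widetilde O(T^\alpha)$.

**Lower bound.** Let $s=T^{-1/k}$, $u=s^{q/(1+\gamma)}<1$ and $\theta_1=(1,s,s^q)$. Then $Ts^q=T^\alpha$. Let $N_E$ and $N_H$ count the plays of the two actions, and write $\mathbb E_j$ for expectation under $\theta_j$. Under $\theta_0$ the regret of each round is nonnegative, and
$$\mathbb E_0R_T\ge\frac u{10}\Big(\mathbb E_0N_E-\frac{Tu^\gamma}2\Big),\qquad \mathbb E_0R_T\ge\frac1{10}\Big(\frac T2-\mathbb E_0N_H\Big).$$
If $\mathbb E_0N_E\ge Tu^\gamma$ or $\mathbb E_0N_H\le T/4$, it follows that $\mathbb E_0R_T\ge T^\alpha/40$.

Otherwise, Lemma 4 bounds the divergence between the two laws of the history by $Tu^\gamma s^2/32=1/32$. Their total variation distance is then at most $1/8$. Hence $\mathbb E_1N_H\ge T/8$, and $\mathbb E_1V_T\ge T^\alpha/80$. ∎

**Proof of Corollary 2.** Suppose there are $m$ contexts. The vector $\ell_\nu\in\mathbb R^{mK}$ is a convex combination of the vectors $\ell_\theta$ with $\theta\in C$. By Carathéodory's theorem, $mK+1$ of them suffice. Deleting the other members of $C$ cannot increase $w_C$, so it cannot decrease $\rho_n$.

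We may therefore restrict Definition 1 to $|C|\le mK+1$. This makes $\Gamma$ first-order definable in the real field expanded by the restriction of $\mu$ to $[-S,S]$. By Lemma 5(4), $\Gamma$ is either eventually zero or asymptotic to a positive multiple of $n^\alpha$ with $\alpha$ rational. In the first case take $\alpha=0$. Since $\Gamma$ is nondecreasing and at most $2n$, we have $\alpha\in[0,1]$. Corollary 1 gives the first claim.

For the second claim, use Theorem 4 with $\gamma=0$ and rational $q$. The simplex example of Section 3.1 gives $\alpha=1$. ∎

## Appendix H. Technical Lemmas

**Lemma 4.** *For all real $z,z'$, we have $\dot\mu(z')\le e^{|z-z'|}\dot\mu(z)$. If $P_z=\mathrm{Bern}(\mu(z))$, then*
$$\log\frac{P_z(y)}{P_{z'}(y)}=(y-\mu(z))(z-z')+\mathrm{KL}(P_z\|P_{z'}),$$
$$\mathrm{KL}(P_z\|P_{z'})\le\frac{(z-z')^2}2\sup\dot\mu\le\frac{(z-z')^2}8,$$
*where the supremum is over the segment between $z$ and $z'$. For a fixed policy, the divergence between the laws of the history under two parameters is the expected sum of these one-round divergences.*

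*Proof.* The first claim holds because $|(\log\dot\mu)'|=|1-2\mu|\le1$. With $A(z)=\log(1+e^z)$, we have $\log P_z(y)=yz-A(z)$ and $\mathrm{KL}(P_z\|P_{z'})=A(z')-A(z)-\mu(z)(z'-z)$. These give the identity, and Taylor's theorem gives the bound. The last claim is the chain rule, in which the terms for contexts and actions vanish. ∎

**Lemma 5.** *We use the following published results.*

1. *(Abbasi-Yadkori et al., 2011, Lemma 11.) If $\|\phi_t\|_2\le1$ and $\Lambda_t=\lambda I+\sum_{s<t}\phi_s\phi_s^\top$ with $\lambda>0$, then*
$$\sum_{t\le T}\min\{1,\|\phi_t\|^2_{\Lambda_t^{-1}}\}\le2d\log\big(1+T/(\lambda d)\big).$$

2. *(Karpinski and Macintyre; see Anthony and Bartlett, 1999, Theorem 8.14.) Suppose that a class of binary functions with $d$ real parameters can be evaluated with at most $m$ arithmetic operations, comparisons and exponentials, of which at most $j$ are exponentials. Then its VC dimension is at most*
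$$(d(j+1))^2+11d(j+1)\big(m+\log_2(9d(j+1))\big).$$

3. *(Hoffman, 1952.) For a polytope $\Theta$ and a linear map $Q$, there is a constant $H_0$ such that every $\theta\in\Theta$ and $\eta\in Q\Theta$ satisfy $\operatorname{dist}(\theta,\Theta\cap Q^{-1}\eta)\le H_0\|Q\theta-\eta\|_2$.*

4. *(van den Dries, 1986.) Let $f:(0,\infty)\to\mathbb R$ be definable in the real field with restricted analytic functions. Then either $f$ is eventually zero, or $f(n)/n^\alpha$ has a finite nonzero limit for some rational $\alpha$.*
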